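# SOLVING MATRIX EQUATIONS BY THE SIGN FUNCTION—WHEN, AND WITH HOW MANY EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a system of rational matrix equations $P(Y)=X$, with arbitrary right-hand side, near a nonsingular solution whose components are multiples of the identity. We determine when its solution is given, for matrices of every order, by a finite formula built from arithmetic operations and analytic functions of block matrices.

The Hankel rank of the solution is shown to grow either exponentially or like $d^\nu$ for an integer $\nu$. In the first case no formula exists. In the second the least number of function evaluations is exactly $\nu$, and all of them can be taken to be the matrix sign function. For generic data, however distant from the base point, the same formula with other choices of sign then yields every solution. If any iteration that repeats a fixed formula solves such a system with order greater than one, then finitely many runs of Newton's sign iteration solve it.

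The weighted Procrustes problem, and the Procrustes problem for three or more matrices, are shown to have no finite formula of this kind.

**Key words.** matrix sign function, polar decomposition, Newton's method, matrix equation, Hankel rank, Procrustes problem

**AMS subject classifications.** 15A24, 65F45, 65F60, 16S10

## 1. Introduction

The sign function of a matrix $H$ with no imaginary eigenvalues is the limit of the Newton iteration

$$S_{j+1}=\tfrac12(S_j+S_j^{-1}),\qquad S_0=H. \tag{1.1}$$

Higham [12] observed that his quadratically convergent method for the polar decomposition of $A$ is (1.1) applied to $\left(\begin{smallmatrix}0&A^*\\A&0\end{smallmatrix}\right)$. He used it to solve the orthogonal Procrustes problem and to compute square roots. Sylvester, Riccati and unilateral polynomial equations also reduce to the sign function of a block matrix [2], [6], [18]. For other equations, such as a Sylvester equation with three terms [20], no such reduction is known. We determine which equations can be solved in this way, and how many sign functions each one needs.

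Let $P=(P_1,\dots,P_m)$ be rational expressions, with complex coefficients, in $m$ noncommuting unknowns. Consider the system

$$P_i(Y_1,\dots,Y_m)=X_i,\qquad X_i,\,Y_j\in\mathbb C^{n\times n}. \tag{1.2}$$

Coefficient matrices are included by means of trivial equations $Y_j=X_j$. We assume that $P$ is defined, and has a nonsingular Jacobian, at some point whose components are multiples of $I$. After a shift and a linear change of the unknowns, $P(y)=y+{}$higher order terms. We wish to compute

$$f(x)=g(P^{-1}(x)), \tag{1.3}$$

where $g$ is a column of rational expressions defined at $0$. Thus $f$ may be the whole solution or any rational function of it. It is a convergent power series in noncommuting variables $x_1,\dots,x_m$.

A *formula* is a finite sequence of steps, independent of $n$, that starts from $I,X_1,\dots,X_m$. A step forms a linear combination, a product or an inverse of earlier results, or is a *function step*. A function step assembles a block matrix $H$ from earlier results and returns the blocks of $\varphi(H)$. At $X=0$ the inverses must exist and $\varphi$ must be analytic on the spectrum of $H$. The *depth* of $f$ is the least number of function steps in a formula that equals $f$ near $0$ for every $n$.

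For a word $w$, let $\delta_wf$ be the series in which the coefficient of $v$ is the coefficient of $vw$ in $f$. The *Hankel rank* is

$$h(d)=\dim\operatorname{span}\{\delta_wf:\ 1\le |w|\le d\}.$$

**THEOREM 1.1.** *Let $f$ in* (1.3) *be nonconstant. Exactly one of the following holds.*

(a) *$h(d)=\Theta(d^\nu)$ for an integer $\nu\ge0$. The depth of $f$ is then exactly $\nu$, and $f$ is given by a formula whose $\nu$ function steps are all sign functions.*

(b) *$h(d)\ge c\beta^d$ for some $c>0$ and $\beta>1$. Then no formula gives $f$.*

In particular, no other analytic matrix function extends the range of the sign function for these systems, or even saves one evaluation.

The case $\nu=0$ is the Schützenberger–Fliess theorem that a series of finite Hankel rank is rational [3], [9]. We know of no earlier extension of it to higher $\nu$. The use of Hankel ranks for lower bounds is due to Nisan [16]; see [17], [19] for recent advances. Our main work is in the opposite direction, constructing a formula from a bound on the rank. The construction is modelled on Greibach's hierarchy of iterated counter languages [11], and uses the division techniques of Cohn [7] and Lewin [15]. Optimality among iterations for the sign function itself is studied in [10]. For scalar polynomials, the equations solvable by towers of iterations were characterised by Doyle and McMullen [8].

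In § 2 we attach a matrix algebra to the equation, and in § 3 we prove a division lemma. The formula is constructed in § 4 and shown to be optimal in § 5. Consequences for direct and iterative methods are drawn in § 6, and applications are given in § 7.

## 2. The algebra of an equation

**2.1. Power series.** Let $R$ be the ring of formal series in $y_1,\dots,y_m$. Since $x_i=P_i(y)=y_i+\cdots$, it is also the ring of series in $x$. We write $T(0)$ for the constant term of $T$. The *order* of $T$ is the lowest degree occurring in it, and is the same in both sets of variables. The right quotients $\delta_i$ are defined by $T=T(0)+\sum_i(\delta_iT)x_i$, and

$$\delta_i(ST)=S\,\delta_iT+(\delta_iS)\,T(0). \tag{2.1}$$

The letter $c$ denotes positive constants, not always the same.

A series is *convergent* if its coefficients grow at most geometrically. Let $\mathcal A\subset R$ consist of the convergent series whose values at $n\times n$ matrices $Y$ near $0$ are algebraic functions of the entries, for every $n$. Let $O$ be the discrete valuation ring of algebraic power series in one variable $\zeta$. Recall that analytic algebraic functions are closed under composition and under the implicit function theorem.

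The ring $\mathcal A$ contains the rational series. Matrices over $\mathcal A$ are closed under inversion when the constant term is invertible, and under $z\mapsto\psi(z)$ when $\psi\in O$ and $z(0)=0$. They are also closed under the left quotients $T_j$ defined by $T=T(0)+\sum y_jT_j$, since $T_j$ can be read off from the values of $T$ at block triangular matrices.

Let $\mathcal S_0$ be the ring of rational series in $x$. Let $\mathcal S_{\nu+1}$ be obtained by rational operations from $\mathcal S_\nu$ and the entries of all $\operatorname{sign}(H)$, where $H$ is a matrix over $\mathcal S_\nu$ and $H(0)$ has no imaginary eigenvalue. Sign functions at the same level can be combined in one block diagonal matrix. Hence finitely many elements of $\mathcal S_\nu$ are given by a formula with $\nu$ sign functions.

**2.2. Linearisation.** The iterated quotients of a rational series span a finite-dimensional space [3]. Take the $y_j$, the $P_i$, the entries of $g$ and all their iterated right quotients *with respect to $y$*, and remove the constant terms. Let the entries of $s\in R^k$ be a basis of the resulting span, with $s_j=y_j$ for $j\le m$. Then $s=Ey+\sum A_j'sy_j$ and $x=y+\sum A_j''sy_j$ with constant matrices. Therefore

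$$s=Ex+\sum_{j=1}^mA_j\,s\,y_j,\qquad f=f(0)+u_0s, \tag{2.2}$$

where $E,A_j,u_0$ are constant and the first $m$ rows of $E$ form the identity. Define

$$G=\Big(I-\sum_{j=1}^m A_jse_j^T\Big)^{-1},\qquad M_j=GA_j .$$

These matrices are rational in $y$. We have $s=GEx$, and so

$$G=I+\sum_{i,j=1}^mM_jGE\,e_ie_j^T\,x_i. \tag{2.3}$$

Let $\mathcal B$ be the algebra generated by $I,M_1,\dots,M_m$, and let $\mathcal B_d$ be the span of the products of at most $d$ of the $M_j$. Products of sets always denote linear spans. For a matrix $u$ over $R$ with $k$ columns put

$$h_u(d)=\dim u\mathcal B_d,\qquad W(u)=\{v\in R^k:\ u\mathcal Bv=0\}.$$

**LEMMA 2.1.**

(i) *$\delta_i$ maps $\mathcal B$ and $\mathcal BG$ into $\mathcal BG\,\mathbb C^{k\times k}$.*

(ii) *$\operatorname{span}\{\delta_wf:1\le|w|\le d\}=u_0\mathcal B_{d-1}GE\,\mathbb C^m$.*

(iii) *$h_{u_0}(d)\le c\,h(d+k+1)$.*

*Proof.* Part (i) follows from (2.1) and (2.3).

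Put $V_d=\mathcal B_{d-1}GE\,\mathbb C^m$. For $T\in\mathcal B_{d-1}$ the same two identities show that the columns of $\delta_iT$ lie in $V_d$, and that

$$\delta_i(TGEe_l)=TM_lGEe_i+(\delta_iT)Ee_l .$$

Thus $V_{d+1}=V_d+\sum_i\delta_iV_d$. Since $\delta_is=GEe_i$, part (ii) follows.

For (iii) it suffices to show that a row $t$ with $t\mathcal B_kGE=0$ is zero. Indeed, the map $u_0T\mapsto(u_0TM_wGE)_{|w|\le k}$ is then injective, and (ii) applies. For such a row, (2.3) gives $tM_wG=tM_w$ when $|w|<k$. By induction $tM_w=tA_w$, and so $tA_wE=tM_wGE=0$ for $|w|<k$. The columns of these $A_wE$ span the same space as those of all the $A_wE$. By (2.2) this space contains every coefficient vector of $s$. It is therefore $\mathbb C^k$, because the entries of $s$ are linearly independent. Hence $t=0$. □

**2.3. Kernels.** By a *kernel* we mean the common null space in $R^k$ of a set of matrices over $R$.

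**LEMMA 2.2.** *Every kernel $\mathcal K$ equals $\ker\pi$ for a $p\times k$ matrix $\pi$ such that $\pi J=I$ for some constant $J$. If the defining matrices are over $\mathcal A$, then $\pi$ can be taken over $\mathcal A$. Every matrix $t$ that annihilates $\mathcal K$ satisfies $t=tJ\pi$. A chain of kernels has at most $k$ strict inclusions.*

*Proof.* Let $\mathcal M$ be the set of rows over $R$ (or over $\mathcal A$) that annihilate $\mathcal K$. Choose the rows of $\pi$ in $\mathcal M$ so that their constant terms are a basis of $\mathcal M(0)$. Choose $J$ with $\pi(0)J=I$, and replace $\pi$ by $(\pi J)^{-1}\pi$.

A row $t\in\mathcal M$ with $tJ=0$ has $t(0)=0$. Its left quotients are therefore rows of the same kind, and repeating the argument gives $t=0$. Applying this to $t-tJ\pi$ shows that $t=tJ\pi$ for all $t\in\mathcal M$. Hence $\mathcal K=\ker\pi=(I-J\pi)R^k$, which gives $t=tJ\pi$ for every $t$ annihilating $\mathcal K$.

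If $\mathcal K\subset\mathcal K'$ then $\pi'=(\pi'J)\pi$. Thus $p'\le p$, and if $p'=p$ then $\pi'J$ is invertible and $\mathcal K=\mathcal K'$. □

It follows that $W(u)$ is the kernel of finitely many matrices $uS_a$ with $S_a\in\mathcal B$. If $W(u)\subset W(u')$, then the matrices $uS_aT$ determine $u'T$. Therefore

$$W(u)\subset W(u')\quad\Longrightarrow\quad h_{u'}(d)\le c\,h_u(d+c). \tag{2.4}$$

## 3. Division by a matrix

Any series is the sum of a function of $y_1$ and of terms $y_1^iy_jv$ with $j\ne1$. In the latter terms the exponent $i$ can still be recognised after any multiplication on the right. We need the analogue in which $y_1$ is replaced by a matrix.

**LEMMA 3.1.** *Let $\hat z$ be a $p\times p$ matrix over $\mathcal A$ that has $\hat z(0)=0$ and is injective on $R^p$. There are a finite-dimensional space $F\subset R^p$ and a right submodule $\Sigma\subset R^p$ such that every $v\in R^p$ has a unique expansion*

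$$v=\sum_{i\ge0}\hat z^{\,i}(f_i+\sigma_i),\qquad f_i\in F,\quad\sigma_i\in\Sigma. \tag{3.1}$$

*If $v\in\mathcal A^p$, then $v^\parallel=\sum_if_i\zeta^i$ has its coordinates in $O$.*

*Proof.* Order the monomials $e_aw$, where $w$ is a word in $y$, by length and then lexicographically. The *leading monomial* of a vector is the least one occurring in it. Let $\Lambda$ be the set of leading monomials of $U=\hat zR^p$. It is closed under right multiplication by words. Call a member of $\Lambda$ a *tip* if it has no proper prefix in $\Lambda$.

The leading monomial of a nonzero element of $\sum_jUy_j$ is not a tip, and $\sum_jUy_j$ has codimension at most $p$ in $U$. So there are at most $p$ tips $m_l$. Each is the leading monomial, with coefficient one, of a vector $u_l=\hat zb_l$. By truncation we may take $b_l$ to be polynomial.

Let $e\ge1$ bound the lengths of the tips. Let $F$ be spanned by the monomials outside $\Lambda$ of length less than $e$. Let $\Sigma$ be the right module generated by those of length $e$. No monomial of $\Lambda$ occurs in $F\oplus\Sigma$, so the sum $U\oplus F\oplus\Sigma$ is direct.

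This sum is all of $R^p$. By subtracting finitely many scalar multiples of vectors $u_lw$, and an element of $F$, we can make any $v$ have order at least $e$. The vectors of order at least $e$ form a free right module on the monomials of length $e$. Replace each basis monomial of the form $m_lw$ by $u_lw$. This is a change of basis by a matrix over $\mathcal A$ with unit triangular constant term. Hence these vectors lie in $U+\Sigma$.

We thus have $v=f_0+\sigma_0+\hat zv_1$ uniquely, with $v_1\in\mathcal A^p$ if $v\in\mathcal A^p$. Iteration gives (3.1).

The vectors with $v^\parallel=0$ form a right submodule. Regarding $v^\parallel$ as a row of coordinates, we therefore have $(vy_j)^\parallel=v^\parallel Y_j(\zeta)$ for certain matrices $Y_j(\zeta)$ over $\mathbb C[[\zeta]]$. If $v$ has order at least $eN$, then $v^\parallel$ is divisible by $\zeta^N$. It follows that the tuple $Y(0)$ is jointly nilpotent, and that

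$$\Big(\sum_ae_av_a\Big)^\parallel=\sum_ae_a^\parallel\,v_a(Y(\zeta)). \tag{3.2}$$

The rows $e_a^\parallel$ are constant, because $e_a\in F$.

For each basis vector $b$ of $F$ write $by_j=f_0+\sigma_0+\hat zv_1$ and apply (3.2) to $v_1$. This gives a system

$$Y(\zeta)=Y(0)+\zeta\,\Phi(Y(\zeta)).$$

The map $\Phi$ is analytic and algebraic near $Y(0)$, since a jointly nilpotent tuple is similar to arbitrarily small ones. By the implicit function theorem $Y(\zeta)$ is algebraic. The last assertion now follows from (3.2). □

For a matrix, the operation $\parallel$ is applied to each column. Note that $(\psi(\hat z)v)^\parallel=\psi(\zeta)v^\parallel$. We write $O(z)=\{\psi(z):\psi\in O\}$.

The next lemma shows that a matrix with zero $\parallel$ part has growth smaller by a factor $d$.

**LEMMA 3.2.** *Let $\pi z=\hat z\pi$, where $z\in\mathcal B$, $z(0)=0$ and $\hat z$ is as in Lemma* 3.1. *If $u'\in\pi O(z)\mathcal B$ and $u'^{\parallel}=0$, then*

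$$r\,h_{u'}(d)\le c\,h_\pi(d+cr)\qquad\text{for all } r\ge1,\ d\ge0. \tag{3.3}$$

*Proof.* Write $u'=\sum_i\hat z^{\,i}t_i$, with the columns of $t_i$ in $\Sigma$. Then $u'T=\sum\hat z^{\,i}t_iT$ is the expansion (3.1) of $u'T$. Let

$$\mathcal T_i=\{T\in\mathcal B_d:\ t_0T=\dots=t_{i-1}T=0\}.$$

By Lemma 2.2 this chain decreases at most $k$ times. Its intersection has codimension $h_{u'}(d)$ in $\mathcal B_d$. So for some $i$ there are at least $h_{u'}(d)/k$ matrices $T_b\in\mathcal T_i$ for which the $t_iT_b$ are linearly independent.

Comparing lowest terms in (3.1), we see that the matrices $\hat z^{\,a}u'T_b$, $0\le a<r$, are linearly independent. Write $u'=\sum_j\psi_j(\hat z)\pi S_j$, a finite sum with $S_j\in\mathcal B$. Then

$$\hat z^{\,a}u'T_b=\sum_j\psi_j(\hat z)\,\pi z^aS_jT_b\ \in\ \sum_j\psi_j(\hat z)\,\pi\mathcal B_{d+cr},$$

and (3.3) follows. □

## 4. Reduction to the sign function

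**4.1. Unilateral equations.** We begin with equations in which the nonlinearity acts only from the left. The polynomial case is well known [2], [6], and the contour integrals below are of the kind used in [4].

**LEMMA 4.1.** *Let $\psi_j\in O$, and let $C_j$ be finitely many matrices over $\mathcal S_\nu$ with $C_j(0)=0$. Let $\Omega_0$ and $K$ be constant, with $\Omega_0K=0$. Then the equation*

$$\Omega=\Omega_0+\sum_j\psi_j(Z)\,\Omega\,C_j,\qquad Z=\Omega K, \tag{4.1}$$

*has a unique solution over $R$, and its entries lie in $\mathcal S_{\nu+1}$.*

*Proof.* The equation determines $\Omega$ order by order. We work in the Banach algebra of series $\sum c_ww$ with norm $\sum|c_w|\rho^{|w|}$. By decreasing $\rho$ we can make the $C_j$ as small as we please. The solution then lies in this algebra, by the contraction mapping theorem.

Put $D(\zeta)=I-\sum\psi_j(\zeta)C_j$ and $\Theta(\zeta)=\Omega_0D(\zeta)^{-1}$. By (4.1),

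$$\Omega-\Theta(\zeta)=-\sum_j\big(\psi_j(\zeta)-\psi_j(Z)\big)\Omega C_jD(\zeta)^{-1}=(\zeta-Z)B(\zeta),$$

where $B$ is analytic and small on a fixed disc about $0$. Hence $\zeta-\Theta K=(\zeta-Z)(I+BK)$, and $(\zeta-\Theta K)^{-1}(\Omega-\Theta)$ is analytic on the disc. Integrating round its boundary gives

$$\Big[\oint(\zeta-\Theta K)^{-1}d\zeta\Big]\,\Omega=\oint(\zeta-\Theta K)^{-1}\Theta\,d\zeta .$$

The first integral has constant term $2\pi iI$. Both integrands are blocks of $Q(\zeta)^{-1}$, where

$$Q(\zeta)=\begin{pmatrix}\zeta I&-\Omega_0\\-K&D(\zeta)\end{pmatrix}.$$

It therefore suffices to show that $\oint Q^{-1}d\zeta$ is over $\mathcal S_{\nu+1}$.

Let $\Gamma$ be the compact Riemann surface of the field generated by $\zeta$ and the $\psi_j$. Let $o\in\Gamma$ be the point at which the $\psi_j$ are expanded. Choose a meromorphic function $\tau$ on $\Gamma$ that has a simple zero at $o$, and equals $1$ at the other zeros of $\zeta$ and at the poles of $\zeta$ and the $\psi_j$.

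When all $C_j=0$, $\det Q$ is a power of $\zeta$. So, for small $C_j$, the form $Q^{-1}d\zeta$ is holomorphic near every zero of $\tau$ except $o$. Our integral thus equals the integral, over a small circle $|\tau|=r$, of the sum of $Q^{-1}d\zeta/d\tau$ over the fibre of $\tau$.

Let $\operatorname{reg}$ be the regular representation of $\mathbb C(\Gamma)$ over $\mathbb C(\tau)$. The sum over the fibre is the partial trace of $\operatorname{reg}(Q)^{-1}\operatorname{reg}(d\zeta/d\tau)$. After clearing denominators, its entries are linear combinations of entries of the matrices $\tau^iL(\tau)^{-1}$. Here $L$ is a matrix polynomial whose coefficients are affine in the $C_j$, and $\det L\not\equiv0$ when all $C_j=0$. A companion linearisation of sufficiently high formal degree exhibits the $\tau^iL(\tau)^{-1}$ as blocks of $(L_0-\tau L_1)^{-1}$, for a pencil with the same two properties.

Take $r$ so small that, when all $C_j=0$, this pencil has no eigenvalue in $0<|\tau|\le r$. Put

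$$H=(rL_1+L_0)^{-1}(rL_1-L_0),\qquad S=\operatorname{sign}(H).$$

Then $H$ is over $\mathcal S_\nu$ and $H(0)$ has no imaginary eigenvalue. Moreover

$$L_0-\tau L_1=\tfrac12(rL_1+L_0)\big(I-H-\tfrac{\tau}{r}(I+H)\big).$$

The residue theorem and the functional calculus give

$$\frac1{2\pi i}\oint_{|\tau|=r}(L_0-\tau L_1)^{-1}d\tau=-r(I+S)(H+S)^{-1}(rL_1+L_0)^{-1}, \tag{4.2}$$

which is over $\mathcal S_{\nu+1}$. □

**4.2. One step of the reduction.** Call $u$ *$\nu$-solvable* if for every $T\in\mathcal B$ there is a matrix $\tilde T$ over $\mathcal S_\nu$ with $uTG=u\tilde T$. Left multiples of a $\nu$-solvable matrix are $\nu$-solvable. If $u_0$ is $\nu$-solvable, then $f=f(0)+u_0GEx$ is over $\mathcal S_\nu$.

**LEMMA 4.2.** *Let $uz=\hat zu$, where $z\in\mathcal B$, $z(0)=0$ and $\hat z(0)=0$. Suppose that finitely many $T_i\in\mathcal B$ and $\gamma_l\in O(z)\mathcal B$ satisfy*

$$\mathcal B\subset\sum_iO(z)T_i+\sum_lO(z)\gamma_l\mathcal B, \tag{4.3}$$

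*and that every $u\gamma_l$ is $\nu$-solvable. Then $u$ is $(\nu+1)$-solvable. If $z=0$, then $u$ is $\nu$-solvable.*

*Proof.* Fix $T\in\mathcal B$. Let $\Omega$ be the block row formed from $z$, $TG$, the $T_iG$ and the $\gamma_l$, and write $z=\Omega K$.

If $\psi=\psi(0)+\zeta\psi_1$, then $\delta_i\psi(z)=\psi_1(z)\delta_iz$. By Lemma 2.1(i), each $\delta_i\Omega$ is therefore a sum of terms $\psi(z)SG$, $S\in\mathcal B$, multiplied on the right by constant matrices. Expand $S$ by (4.3). The resulting terms have the form $\psi(z)T_iG$ or $\psi(z)\gamma_lS'G$ with $S'\in\mathcal B$. For the latter,

$$u\psi(z)\gamma_lS'G=\psi(\hat z)\,u\gamma_l\,S'G=u\psi(z)\gamma_l\tilde S',$$

with $\tilde S'$ over $\mathcal S_\nu$. Hence

$$u\Omega=u\Big(\Omega(0)+\sum_j\psi_j(z)\,\Omega\,C_j\Big), \tag{4.4}$$

where the $C_j$ are over $\mathcal S_\nu$ and have zero constant term.

Let $\tilde\Omega$ solve (4.1) with these data and with $\Omega_0=\Omega(0)$. It is over $\mathcal S_{\nu+1}$. If $z=0$, we may take the $\psi_j$ constant; the equation is then linear and $\tilde\Omega$ is over $\mathcal S_\nu$.

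It remains to show that $u\tilde\Omega=u\Omega$. The constant terms agree. Suppose that $u\tilde\Omega\equiv u\Omega$ modulo terms of order $d$. Then $Z=\tilde\Omega K$ satisfies $uZ\equiv\hat zu$, so that

$$u\psi_j(Z)\tilde\Omega\equiv\psi_j(\hat z)u\tilde\Omega\equiv u\psi_j(z)\Omega .$$

Multiplication by $C_j$ raises the order. By (4.1) and (4.4) the congruence therefore holds modulo terms of order $d+1$. □

**4.3. The recursion.**

**THEOREM 4.3.** *Let $u\neq0$ be a matrix over $\mathcal A$ with $k$ columns. Either $h_u(d)\ge c\beta^d$ for some $\beta>1$, or there is an integer $\nu\ge0$ such that $u$ is $\nu$-solvable and $h_u(d)\ge cd^\nu$.*

*Proof.* By Lemma 2.2 we may assume the theorem for all $u'$ with $W(u')\supsetneq W(u)$. Suppose that $h_u$ does not grow exponentially. By (2.4), neither does $h_{u'}$ when $W(u')\supset W(u)$.

*Step 1.* The ideal $\mathcal N=\{z\in\mathcal B:z(0)=0\}$ has finite codimension. In a finitely generated algebra, an ideal of finite codimension is finitely generated as a right ideal, and so its powers have finite codimension too.

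Let $\mathcal I$ be the ideal generated by the powers $z^k$, $z\in\mathcal N$. The Nagata–Higman theorem [13] states that in characteristic zero an algebra in which all $k$th powers vanish is nilpotent. Hence $\mathcal I$ contains a power of $\mathcal N$, and has finite codimension. Consequently

$$\mathcal B=\sum_i\mathbb CT_i+\sum_l\gamma_l\mathcal B, \tag{4.5}$$

with finitely many $T_i\in\mathcal B$ and finitely many $\gamma_l$ of the form $Sz^k$, where $S\in\mathcal B$ and $z\in\mathcal N$.

Fix such a $\gamma=Sz^k$ with $u\gamma\ne0$. Let $\mathcal K_b$ be the common kernel of the matrices $uSz^a$, $a\ge b$. These kernels increase with $b$, and $\mathcal K_{b+1}=\{v:zv\in\mathcal K_b\}$. Hence $\mathcal K_k=\mathcal K_{k+1}$.

Write $\mathcal K_k=\ker\pi$ as in Lemma 2.2. Since $\mathcal K_k$ is invariant under $z$, we have $\pi z=\hat z\pi$ with $\hat z=\pi zJ$. Since $\mathcal K_k=\mathcal K_{k+1}$, the matrix $\hat z$ is injective. Also $u\gamma$ is a left multiple of $\pi$, and $W(\pi)\supset W(u)$.

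In Step 2 we find an integer $\nu_\pi$ such that $\pi$ is $\nu_\pi$-solvable and $h_\pi(d)\ge cd^{\nu_\pi}$. Let $\nu$ be the largest of these integers, or $0$ if all the $u\gamma_l$ vanish. Lemma 4.2, applied to (4.5) with $z=0$, shows that $u$ is $\nu$-solvable. By (2.4), $h_u(d)\ge cd^\nu$, as required.

*Step 2.* Apply Lemma 3.1 to $\hat z$. The $(\pi T)^\parallel$, $T\in\mathcal B$, generate a submodule of a free $O$-module of finite rank. This submodule is generated by finitely many $(\pi T_i)^\parallel$, and we include $T_1=I$. For each $i$ and $j$ we can therefore choose

$$\gamma_{ij}=T_iM_j-\sum_{i'}\psi_{iji'}(z)T_{i'},\qquad\psi_{iji'}\in O,$$

with $(\pi\gamma_{ij})^\parallel=0$. Induction on the length of a product of the $M_j$ shows that (4.3) holds for these $T_i$ and $\gamma_{ij}$.

Let $u'=\pi\gamma_{ij}$ be nonzero. It is over $\mathcal A$, and $W(u')\supset W(\pi)$. Suppose that equality held. Then (2.4) and (3.3), with a sufficiently large fixed $r$, would give $h_\pi(d+c)\ge2h_\pi(d)$ for all $d$. This is exponential growth, which we have excluded.

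So $W(u')\supsetneq W(u)$, and by induction $u'$ is $\nu'$-solvable with $h_{u'}(d)\ge cd^{\nu'}$. Taking $r=d$ in (3.3) gives $h_\pi(d)\ge cd^{\nu'+1}$. In any case $h_\pi(d)\ge cd$, because the matrices $\pi z^a=\hat z^{\,a}\pi$ are nonzero and have increasing orders.

Let $\nu_\pi$ be the largest of the numbers $\nu'+1$, or $1$ if all the $\pi\gamma_{ij}$ vanish. By Lemma 4.2, $\pi$ is $\nu_\pi$-solvable. □

The recursion has at most $k$ levels, so $\nu\le k$.

## 5. Optimality

Fix integers $d$ and $D$. Consider the space with an orthonormal basis consisting of the words $v$ in $x$ with $|v|\le D$, and of symbols $\bar w$ with $1\le|w|\le d$. Define matrices $X_i$ by

$$X_iv=x_iv\quad(|v|<D),\qquad X_i\,\overline{wx_i}=\bar w, \tag{5.1}$$

and let $X_i$ annihilate the other basis vectors. For empty $w$, the symbol $\bar w$ means the empty unbarred word.

The $X_i$ are jointly nilpotent, and block upper triangular with respect to the unbarred and barred vectors. The $(v,\bar w)$ entry of a series evaluated at $X$ is its coefficient of $vw$. Thus its off-diagonal block is its *Hankel matrix*.

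**LEMMA 5.1.** *Let a series be given by a formula with $t$ products and inversions, and with $\nu$ function steps on at most $q\times q$ blocks. Then its Hankel matrix has rank at most $2^t(1+q^3d)^\nu$, for every $D$.*

*Proof.* Evaluate the formula at (5.1). Let $\mathcal U$ be the sum of the ranges of the off-diagonal blocks computed so far. Initially $\dim\mathcal U=1$. Since

$$(AB)_{12}=A_{11}B_{12}+A_{12}B_{22},\qquad(A^{-1})_{12}=-A_{11}^{-1}A_{12}A_{22}^{-1},$$

a product or an inversion at most doubles $\dim\mathcal U$.

In a function step $\varphi(H)$ is a polynomial in $H$. So $\varphi(H)_{12}$ is a combination of the matrices $H_{11}^iH_{12}H_{22}^j$. Let $\chi$ be the characteristic polynomial of the scalar matrix $H(0)$, of degree at most $q$. Then $\chi(H_{22})^d=0$, and hence

$$\varphi(H)_{12}=\sum_{j<qd}p_j(H_{11})H_{12}H_{22}^j$$

for certain polynomials $p_j$. This matrix has rank at most $q^2d\dim\mathcal U$. Its block rows therefore add at most $q^3d\dim\mathcal U$ to the dimension of $\mathcal U$. □

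*Proof of Theorem* 1.1. Letting $D\to\infty$ in Lemma 5.1 shows that a formula for $f$ with $\nu$ function steps forces $h(d)=O(d^\nu)$. Now apply Theorem 4.3 to $u_0$ and use Lemma 2.1(iii). Either $h$ grows exponentially, and no formula exists, or $f$ is over $\mathcal S_\nu$ and $h(d)\ge cd^\nu$. In the second case $h(d)=\Theta(d^\nu)$, and no formula has fewer than $\nu$ function steps. □

*Remark.* Nothing is gained by restricting the data to be Hermitian and allowing conjugate transposes. The transpose of each result can be computed alongside it, with a function step applied to $\operatorname{diag}(H,H^*+cI)$ for large $c$. The new formula is analytic in the data and agrees with $f$ on Hermitian data, so it equals $f$.

## 6. Direct and iterative methods

**6.1. All solutions.** Although it was constructed near one point, the formula solves the equation globally.

**THEOREM 6.1.** *Suppose that case* (a) *of Theorem* 1.1 *holds, and fix $n$. For all $X$ outside a proper algebraic subset, and for every solution $Y$ of* (1.2), *the value $g(Y)$ is given by the sign formula for $f$, with each $\operatorname{sign}(H)$ replaced by $\varphi(H)$ for some locally constant $\varphi$ with values $\pm1$.*

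*Proof.* Put $X=P(Y)$. Near $Y=0$ all the matrices in the formula are algebraic functions of $Y$. For each $S=\operatorname{sign}(H)$, consider the resultant of the characteristic polynomials of $H$ on $\ker(S-I)$ and on $\ker(S+I)$. These resultants are nonzero at $0$, as are the determinants of the matrices that are inverted.

Hence there is a proper algebraic set $\mathcal E$ outside which $P$ and $g$ are defined, all branches of these functions are analytic, and no branch of a resultant or determinant vanishes. The complement of $\mathcal E$ is connected, so we can continue analytically to any $Y\notin\mathcal E$. The identities $S^2=I$ and $SH=HS$ persist, and the output remains $g(Y)$. The spectra of $H$ on the two eigenspaces of $S$ are disjoint, so $S=\varphi(H)$.

Finally, the image of $\mathcal E$ under $P$ has dimension less than $mn^2$. □

Thus, for generic data, there are at most $2^{cn}$ values $g(Y)$. Once the signs have been assigned, each is obtained from $\nu$ Schur decompositions of order $O(n)$, at a cost of $O(n^3)$ flops.

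**6.2. Newton's method.** The sign functions can also be evaluated by (1.1).

**ALGORITHM SIGN.** In case (a), this algorithm computes $f(X)$ with error $O(\|X\|^\ell)$ as $X\to0$. Evaluate the formula for $f$, replacing each $S=\operatorname{sign}(H)$ by the result of the following steps.

(1) Set $S_0=p(H)$, where $p$ is a fixed polynomial with $p(H(0))=\operatorname{sign}(H(0))$.

(2) Take $\lceil\log_2\ell\rceil$ steps of the recurrence in (1.1).

Cost: $O(\log\ell)$ products and inversions of order $n$.

The error bound holds because $S_0-S=O(\|X\|)$ and $S_{j+1}-S=\frac12S_j^{-1}(S_j-S)^2$.

We now compare this with all other methods. Let $N(\ell)$ be the least $t$ with the following property: for every $n$ and all Hermitian $X_i$, one can compute $f(\rho X)$ from $\rho X$ with error $O(\rho^\ell)$, as $\rho\to0$, using $t$ products and inversions. Linear combinations and conjugate transposes are free. The scalars may depend on $\rho$ and $X$ in any way, so acceleration parameters such as those of [12] are allowed.

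**THEOREM 6.2.** *Let $f$ be as in Theorem* 1.1. *In case* (a), *$N(\ell)$ is bounded if $\nu=0$, and is $\Theta(\log\ell)$ if $\nu\ge1$. In case* (b), *$N(\ell)=\Theta(\ell)$.*

*Proof.* The upper bounds come from the rational formula, from Algorithm Sign, and from the iteration $Y\leftarrow Y+X-P(Y)$, respectively.

For the lower bounds we first show that $D=\kappa d$, for a constant $\kappa$, is enough for the Hankel matrices of the components of $f$ to have joint rank $h(d)$. Realise the entries of $G$ as $a^T(I-\sum B_jy_j)^{-1}b$, with common constant matrices $B_j$. Let $\mathcal J$ be the ideal of polynomials that vanish at $B$. Choose $\kappa$ so that every word of length $\kappa$ is congruent modulo $\mathcal J$ to a combination of shorter words. Then every word of length at least $\kappa d$ is congruent modulo $\mathcal J^d$ to a combination of shorter words.

A product of at most $d$ entries of $G$ has a block triangular realisation with at most $d$ diagonal blocks $B$. Its coefficient functional therefore annihilates $\mathcal J^d$. So a nonzero combination of such products has order less than $\kappa d$. By Lemma 2.1(ii), this proves the claim.

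Some component $f_a$ thus has a nonsingular Hankel submatrix of order $r\ge ch(d)$. With $X$ as in (5.1), put

$$X_j(\theta)=\tfrac12(X_j+X_j^*)+\tfrac{\theta}{2i}(X_j-X_j^*),$$

and let $F(\rho,\theta)$ be the corresponding submatrix of $f_a(\rho X(\theta))$. At $\theta=i$ its determinant is a nonzero multiple of $\rho^e$, with $e\le(\kappa+1)dr$. The coefficient of $\rho^e$ in $\det F$ is a polynomial in $\theta$, so it is nonzero for some real $\theta$.

For this $\theta$ the data are Hermitian, and $|\det F|\ge c\rho^e$ for small $\rho$. Since $F$ is bounded, at least $r/2$ of its singular values exceed $c'\rho^{2(\kappa+1)d}$, with $c'$ independent of $\rho$. If $\ell>2(\kappa+1)d$, the computed matrix must therefore have an off-diagonal block of rank at least $r/2$.

Let $\Pi$ project onto the barred vectors. Consider the sum of the ranges of $\Pi A-A\Pi$, over all computed matrices $A$ and their conjugate transposes. Initially it has dimension at most $m+1$. As in Lemma 5.1, a product or an inversion, together with its transpose, at most triples this dimension. Hence $3^{N(\ell)}\ge c\,h(\lfloor c\ell\rfloor)$, and Theorem 1.1 gives the lower bounds. □

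**COROLLARY 6.3.** *Let $f$ be as in Theorem* 1.1. *Suppose that each step of an iteration is one fixed formula in the data and the current iterates, and that the $j$th approximation agrees with $f$ to order $cp^j$, where $p>1$. Then $f$ is given exactly by finitely many sign functions.*

*Proof.* After $O(\log d)$ steps the approximation has the same Hankel matrices as $f$, with $D=\kappa d$. Lemma 5.1 gives $h(d)\le d^{O(\log d)}$, which excludes case (b). □

## 7. Applications

**7.1. Equations of finite depth.** The polar decomposition solves $UH=A$, $HU^{-1}=A^*$, where $A$ and $A^*$ are regarded as independent data near $I$. It needs only one sign function and is not rational, so $\nu=1$.

Every value of $\nu$ occurs. Consider the chain of Stein equations

$$Y_j-A_jY_jB_j-Y_{j-1}=C_j\quad(1\le j\le\nu),\qquad Y_0=0 .$$

Each is solved by one sign function. The quotient of $Y_\nu$ by the word $C_1B_1^{i_1}\cdots B_\nu^{i_\nu}$ is $A_\nu^{i_\nu}\cdots A_1^{i_1}$. Hence $h(d)\ge cd^\nu$, and the depth is exactly $\nu$.

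**7.2. A test using matrices of order two.** For $a,b\in\mathbb C^m$ define $\nabla P(a,b)$ by

$$P\begin{pmatrix}a&e\\0&b\end{pmatrix}=\begin{pmatrix}P(a)&\nabla P(a,b)e\\0&P(b)\end{pmatrix}.$$

Triangular matrices of order two are used in a similar spirit in [14], to study the solution of word equations by radicals.

**LEMMA 7.1.** *Let $\Delta(a,b)$ be an irreducible factor of the numerator of $\det\nabla P$ that involves both $a$ and $b$. If $P^{-1}$ has finite depth, then on some nonempty open part of the hypersurface $\Delta=0$ the direction of $\operatorname{grad}_a\Delta$ depends only on $a$.*

*Proof.* Evaluate a sign formula for $P^{-1}$ at these triangular data. For $S=\operatorname{sign}(H)$, the identity $SHS=H$ gives the Sylvester equation

$$(S_{11}H_{11})S_{12}+S_{12}(H_{22}S_{22})=H_{12}-S_{11}H_{12}S_{22}.$$

Its determinant is a product of factors $\lambda(a)+\mu(b)$, with $\lambda$ and $\mu$ algebraic, none of which vanishes near $0$. Following the off-diagonal entries through the formula, we find that

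$$\frac1{\det\nabla P(a,b)}=\frac{\sum_i\phi_i(a)\chi_i(b)}{\prod_j(\lambda_j(a)+\mu_j(b))},$$

with finitely many algebraic functions $\phi_i,\chi_i,\lambda_j,\mu_j$.

The singularities of these functions involve $a$ alone or $b$ alone. We can therefore continue the identity to a generic point of $\Delta=0$. Some $\lambda_j(a)+\mu_j(b)$ must vanish on an open part of the hypersurface. This part projects onto open sets of $a$ and of $b$, so $\lambda_j$ is not constant. At its generic points $\operatorname{grad}_a\Delta$ is parallel to $\operatorname{grad}\lambda_j(a)$. □

Below, unprimed letters are coordinates of $a$ and primed letters are coordinates of $b$. For the three-term equation $Y+A_1YB_1+A_2YB_2=C$ we have $\Delta=1+a_1b_1'+a_2b_2'$. Its gradient $(b_1',b_2')$ fails the test, so case (b) holds.

**7.3. The weighted Procrustes problem.** The problem is to minimise $\|A-BQC\|_F$ over unitary $Q$. For $C=I$ it is solved by a polar decomposition [12]. In general, put $S=B^*B$, $T=CC^*$ and $F=B^*AC^*$. The minimiser satisfies

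$$SQT+Q\Lambda=F,\qquad TQ^{-1}S+\Lambda Q^{-1}=F^*,$$

with a Hermitian multiplier $\Lambda$. Take as data $S$, $T$ and the Hermitian matrices $(F+F^*)/2$ and $(F-F^*)/2i$. We obtain a system (1.2) that is nonsingular at $Q=S=T=I$, $\Lambda=0$. Eliminating the off-diagonal entry of $\Lambda$ gives

$$\Delta=st'+ts'+\lambda+\lambda' .$$

The gradient $(t',s',1)$ fails the test. Since $\Lambda=Q^{-1}(F-SQT)$, the matrix $Q$ itself is in case (b). A formula in $A,B,C$ is also impossible, since we may take $B=S^{1/2}$, $C=T^{1/2}$ and $A=B^{-1}FC^{-1}$.

**7.4. The generalised Procrustes problem.** Given $B_1,\dots,B_r$ near $I$, we minimise $\sum_i\|B_iQ_i-M\|_F^2$ over $M$ and unitary $Q_i$. Then $Y=MM^*$ is the Bures–Wasserstein barycentre of the matrices $A_i=B_iB_i^*$. It is determined [1], [5] by

$$T_iYT_i=A_i,\qquad T_1+\dots+T_r=rI,$$

with $Y$ and the $T_i$ positive definite. After eliminating $T_r$ this is a system (1.2), nonsingular at $Y=T_i=I$.

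The off-diagonal entry of $T_iYT_i$ is $(t_iy+t_i'y')\,dT_i+t_it_i'\,dY$. In the coordinates $\alpha_i=1/(t_iy)$ and $\alpha_i'=1/(t_i'y')$, the matrix $\nabla P$ is therefore singular on the irreducible hypersurface

$$\sum_{i=1}^r\frac1{\alpha_i+\alpha_i'}=0 .$$

The gradient has components $-(\alpha_i+\alpha_i')^{-2}$. Its direction is constant for $r=2$, where the polar decomposition solves the problem. For $r\ge3$ it varies with $\alpha'$ on every open part of the hypersurface, so the system is in case (b).

The $T_i$ can be recovered from $Y$ by square roots, and $Y$ can be recovered from the optimal $Q_i$ for $B_i=A_i^{1/2}$. Hence, for $r\ge3$, neither the barycentre nor the optimal rotations are given by a formula. By Corollary 6.3, no iteration that repeats a fixed formula converges to the barycentre with order greater than one, even if it uses square roots or polar decompositions.

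## 8. Conclusions

For the systems (1.2), near a nonsingular scalar point, the sign function is the only analytic matrix function that is needed. The number of evaluations required equals the growth exponent of the Hankel rank. When this exponent is finite, the formula yields all solutions for generic data. When it is also positive, Newton's iteration (1.1) attains the least possible number of products and inversions to within a constant factor. Otherwise the rank grows exponentially, and the simplest fixed point iteration is already optimal in the same sense.

The lower bounds concern operations on whole matrices, and do not apply to algorithms that work on individual entries. We have assumed exact arithmetic, and have not bounded the block sizes or examined the stability of the formulas. The proof also uses the arbitrary right-hand side in (1.2), which makes the unknowns free variables. We do not know whether Theorem 1.1 holds for every algebraic series.
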